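# Ranking Four or More Classes in Polynomial Time: Logarithmic Minimax Rates under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast an optimal ranking of $K$ ordered classes can be learned in polynomial time when likelihood ratios are not assumed monotone. The input lies in $[0,1]^d$ with an arbitrary marginal, and the posterior probabilities lie in a sufficiently large $C^2$ ball. Accuracy is measured by the volume under the ROC surface (VUS). Without a time limit, $n$ observations give a deficit of order at most $n^{-1/(d+2)}$. Under the randomized Exponential Time Hypothesis, we prove that for every $K\ge4$ the best polynomial-time rate is only a power of $\log n$. For $d=1$ and $K\ge15$, the exponent is exactly $2$. For $d\ge K$, it lies between $1$ and $1+O(K^{-1/6})$. The lower bounds persist when the learner is told the distribution, so they apply to every polynomial-time method for aggregating optimal bipartite rankings. Parallel results hold for weighted sums of AUCs, with conditions on the rank of the weight matrix in place of those on $K$.

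## 1 Introduction

In $K$-partite ranking, one seeks a real-valued score that tends to increase with an ordinal label. With two classes the likelihood ratio is an optimal score, so ranking is no harder than estimating a regression function. Clémençon, Robbiano and Vayatis [CRV13] showed that a score optimal for all pairs of classes exists exactly when a monotone likelihood ratio condition holds. Under conditions of this type, they obtained consistent rules from a plug-in estimate and from a Kendall median of bipartite rankings. The VUS criterion remains defined without monotonicity, and they singled out its direct maximization as an unresolved algorithmic difficulty.

For weighted sums of AUCs, Uematsu and Lee [UL15] found an explicit optimal score when $K=3$ or when the weights satisfy a scale condition. The absence of such a formula in general is noted again in [LCN+25]. Earlier hardness results concern richer problems:

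- ordering by an arbitrary preference function [CSS99], with consequences for convex surrogates [DMJ13];
- optimizing over linear scores in growing dimension [ZS23];
- ordering general triangular matrices [KMS24], or vectors in a symplectic space of growing dimension [LV24].

These results do not give the rates available to an efficient learner with a fixed number of classes and a smooth, low-dimensional model.

We show that, under the randomized Exponential Time Hypothesis, these rates are logarithmic from four classes on, although the statistical rates are polynomial. We identify the exponent for one-dimensional inputs and at least fifteen classes. We also identify its limit as the number of classes and the dimension grow.

To obtain an exponent, a reduction must lose almost nothing. An exchange of two neighbouring inputs, among $N$ equally likely ones, changes the criterion by $O(N^{-2})$. The usual way to force structure on an ordering is to use much heavier weights, and this loses further powers of $N$. Our main construction holds about $N$ inputs in place using only a bounded number of classes. With many classes, it loses an arbitrarily small power of $N$. When the inputs must lie on a smooth curve, it loses one power of $N$, and a second-order approximation bound shows that this loss is necessary.

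Section 2 describes the model and Section 3 states the main theorem. Section 4 presents the algorithms, and Section 5 the reductions. Proofs are collected in the Appendix.

## 2 Background and Preliminaries

### 2.1 Probabilistic setting and notation

Let $(X,Y)$ take values in $[0,1]^d\times\{1,\dots,K\}$, with equally likely classes. We write $\mu$ for the law of $X$, $F_k$ for its law given $Y=k$, and $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$. Thus $dF_k/d\mu=K\eta_k$. We set $[t]=\{1,\dots,t\}$, and $\triangle$ denotes symmetric difference.

A *scoring rule* $s$ assigns a real score to each input, possibly using fresh randomness. Ties are broken uniformly at random, which reproduces the convention of [CRV13]. For independent $X_k\sim F_k$, put
$$\mathrm{VUS}(s)=\mathbb P\{s(X_1)<\dots<s(X_K)\},\qquad A_c(s)=\sum_{k<l}c_{kl}\,\mathbb P\{s(X_k)<s(X_l)\}.$$
The weights $c_{kl}\ge0$ are fixed rationals. The *rank* of $c$ is the rank of the skew form
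$$\Omega(u,v)=\sum_{k<l}c_{kl}(u_kv_l-u_lv_k).$$
It equals $2\lfloor K/2\rfloor$ for the sum of all AUCs and for the sum of consecutive AUCs.

We write $\Phi$ for either criterion and $\Phi^*$ for its supremum over all rules. The *deficit* of $s$ is $\Phi^*-\Phi(s)$.

Let $\mathcal P_d$ be the set of these distributions for which $\eta$ has a $C^2$ version with first and second partial derivatives bounded by $L$. The marginal $\mu$ is otherwise unrestricted. We fix $L\ge L_0(K)$, where $L_0(K)$ is sufficiently large. Implied multiplicative constants may depend on $K,d,L,c$.

### 2.2 Learning in polynomial time

A learner is *efficient* if, given $n$ independent observations, it produces a rule in time $n^{O(1)}$ and the rule can be evaluated in time $n^{O(1)}$. Real inputs are read through their binary digits. The form of the rule is not restricted.

**Definition 2.1.** (Efficient exponent) *The exponent $a^*(\Phi,d)$ is the supremum of all $a\ge0$ for which some efficient learner $\hat s_n$ satisfies*
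$$\sup_{\mathcal P_d}\mathbb E\big[\Phi^*-\Phi(\hat s_n)\big]=O\big((\log n)^{-a}\big).$$

Any polynomial rate would give $a^*=\infty$. Our lower bounds rest on the following standard hypothesis.

**Assumption (ETH).** *For some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT with $N$ variables in time $O(2^{\delta N})$.*

Let $\mathrm{vc}(\mathcal G)$ be the size of a smallest vertex cover of a graph $\mathcal G$. We use one known consequence of ETH. It combines sparsification [IPZ01], the quasi-linear PCP theorem [Din07] and the linear-size reductions of [PY91]. See [Mar07, FLP16] for this route to lower bounds on approximation schemes.

**Fact 2.2.** *Under ETH, there are absolute constants $\Delta\ge2$ and $c_0>0$ with the following property. For no $b<1$ can a randomized algorithm running in time $2^{O(N^b)}$ find, with probability at least $2/3$, a vertex cover of size at most $\mathrm{vc}(\mathcal G)+c_0N$ in every $N$-vertex graph of maximum degree at most $\Delta$.*

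All graphs below have maximum degree at most this $\Delta$.

## 3 Main result

**Theorem 3.1.** (Polynomial-time minimax rates) *Let $\Phi$ be $\mathrm{VUS}$ or $A_c$. The following expected deficits are attainable uniformly over $\mathcal P_d$:*

- *$O(n^{-1/(d+2)})$, with no time limit;*
- *$O(1/\log n)$, by an efficient learner;*
- *$O\big((\log\log n/\log n)^2\big)$, by an efficient learner, if $d=1$.*

*Under ETH, the following hold for $\Phi=\mathrm{VUS}$ and $K\ge4$, with an absolute constant $C$.*

*(i) For every $d\ge1$, we have $1\le a^*\le C$.*

*(ii) If $d=1$ and $K\ge15$, then $a^*=2$.*

*(iii) If $d\ge K$, then $1\le a^*\le1+CK^{-1/6}$.*

*Under ETH, the same statements hold for $\Phi=A_c$ when $c$ has rank at least $4$. In that case, the condition $K\ge15$ in (ii) becomes $\operatorname{rank}c\ge10$, and $K^{-1/6}$ in (iii) becomes $(\operatorname{rank}c)^{-1/6}$.*

**Remark 3.2.** (Pairwise aggregation) The hard distributions have finite support, and the reduction constructs them explicitly. The lower bounds therefore remain true if the learner is given the distribution. Every bipartite subproblem is then solved by a known ratio $\eta_l/\eta_k$. No polynomial-time procedure for combining these solutions can improve on Theorem 3.1. The same applies to convex surrogates, trees and plug-in methods.

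**Remark 3.3.** (Randomization) The lower bounds compare the learner with a deterministic score. They also hold if $\Phi^*$ is defined using deterministic scores only.

## 4 Rules that attain the rates

Both efficient learners have the following form.

> **Ranking by discretization**
>
> 1. Partition the input space into cells.
> 2. Estimate the probability of each cell under each class.
> 3. Approximately maximize $\Phi$ over randomized rules on the cells.

The last step adapts two familiar devices: enumeration followed by linear programming [AFK02], and dynamic programming over initial segments [HK62].

**Proposition 4.1.** (Finite input spaces) *Given rational class distributions on $J$ points, a rule with deficit at most $\varepsilon\in(0,1/2)$ can be computed in time $2^{O(1/\varepsilon)}$, and also in time $(J/\varepsilon)^{O(J)}$. Both bounds omit a factor polynomial in the input length.*

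Cells of width $1/m$ cost $O(1/m)$ in general. On the line, the optimality of the rule being discretized improves this bound to second order.

**Proposition 4.2.** (Second-order approximation) *Take a distribution in $\mathcal P_1$. Partition $[0,1]$ into intervals of length at most $1/m$, each of which has either length at most $m^{-2}$ or $\mu$-mass at most $w$. Then some rule that depends on the input only through its interval has deficit $O(m^{-2}+w/m)$.*

## 5 Ranking as a low-rank ordering problem

Let $W$ be a skew matrix indexed by a finite set $I$ of *items*. For a total order $\pi$ on $I$, put
$$Q_W(\pi)=\frac12\sum_{x\text{ before }x'}W(x,x'),\qquad Q_W^*=\max_\pi Q_W(\pi).$$
We write $\omega(w,w')=\sum_j(w_{2j-1}w'_{2j}-w_{2j}w'_{2j-1})$ for the standard skew form. All data in this section are rational, and all constructions take polynomial time.

### 5.1 From skew matrices to ranking criteria

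**Lemma 5.1.** (Realization by AUCs) *Suppose that $\operatorname{rank}c\ge2r$. Let $\mu_0$ be a positive probability on $I$, and let*
$$W(x,x')=\mu_0(x)\mu_0(x')\big(y_{x'}-y_x+\omega(w_x,w_{x'})\big),\qquad (y_x,w_x)\in[-1,1]\times[-1,1]^{2r-2}.\tag{1}$$
*For every $\epsilon>0$ below a constant depending on $c$, there are class distributions $G_k$ on $I$ with these properties.*

1. *We have $G_k(x)/\mu_0(x)=1+\epsilon\,\ell_k(y_x,w_x)$, where $\ell_k$ is affine with coefficients $O(1)$.*
2. *Every rule $s$ satisfies $A_c^*-A_c(s)=\epsilon^2\,\mathbb E[Q_W^*-Q_W(\pi)]$, where $\pi$ is obtained by drawing one score independently for each item.*

The VUS involves $K$ points at a time. By adding $K$ further inputs, called *anchors*, we can isolate a sum of AUCs inside it.

**Lemma 5.2.** (Realization by the VUS) *For $K\ge4$, there are $\zeta>0$ and, in each case below, weights $c$ with the following property. Let $G_k$ be class distributions on $I$ for the criterion $A_c$, with $|G_k-\mu_0|\le\zeta\mu_0$. Then one can construct $F_1,\dots,F_K$ on $I\cup\{o_1,\dots,o_K\}$ such that, for every rule $s$:*

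*(a) with $c$ of rank $4$ and any prescribed $\rho\in(0,1]$,*
$$\mathrm{VUS}^*-\mathrm{VUS}(s)\ge3^{-K}\rho^2\big(A_c^*-A_c(s)-5\rho\big);$$

*(b) with $c$ of rank $2r$, for any prescribed $1\le r\le K/3$,*
$$\mathrm{VUS}^*-\mathrm{VUS}(s)\ge3^{-K}\big(A_c^*-A_c(s)\big).$$

*Here $A_c$ is computed under the $G_k$. On $I$, the posterior is proportional to $(\alpha_kG_k(x))_k$, where $0\le\alpha_k\le1$, $\alpha_2\ge1/3$, and $\alpha_k=0$ for the classes that $c$ does not use.*

Part (b) loses only a constant factor, so it preserves exponents.

### 5.2 Encoding a graph

**Definition 5.3.** (Encoding) *The matrix $W$ encodes $\mathcal G$ if every order $\pi$ yields, in polynomial time, a vertex cover $C_\pi$ with*
$$|C_\pi|-\mathrm{vc}(\mathcal G)\le Q_W^*-Q_W(\pi)+1.$$

If arbitrary polynomial losses are allowed, rank four is enough.

**Lemma 5.4.** (Rank four) *Every $N$-vertex graph is encoded by a matrix $W/\sigma$ on $O(N)$ items, where $W$ has the form (1) with $r=2$ and $\sigma\ge N^{-O(1)}$.*

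For the sharp bounds, we first lay out the graph on a line. The *length* of an edge $\{i,j\}$ is then $|i-j|$.

**Lemma 5.5.** (Layout) *From an $N$-vertex graph $\mathcal G$ one can construct a graph $\mathcal G'$ on $[M-1]$, with $M\asymp N\log N$, whose edges have $O(\log N)$ distinct lengths, all at least $M/O(\log N)$. Every cover $C'$ of $\mathcal G'$ yields a cover $C$ of $\mathcal G$ with $|C|-\mathrm{vc}(\mathcal G)\le|C'|-\mathrm{vc}(\mathcal G')$.*

Positions on the line are enforced by a low-rank matrix of the following kind.

**Definition 5.6.** (Clock) *Let $p\in\{0,1\}$ and $H\ge2$. A $(p,H)$-clock is a skew matrix $\Gamma$ on $\{0,\dots,2M\}$ such that*
$$(v-u)^p\le\Gamma(u,v)\le H(v-u)^p\qquad\text{for all }u<v.$$

The matrix $\Gamma(u,v)=v-u$ is a $(1,H)$-clock for every $H$. For $p=0$, bounded rank is compatible with taking $H$ to be an arbitrarily small power of $M$.

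**Lemma 5.7.** (Nearly flat clocks) *For each fixed integer $h\ge1$ and every $M$, there is a $\big(0,\,8(2M+1)^{10/h}\big)$-clock of rank at most an absolute constant times $h^3$.*

### 5.3 The main construction

Take a $(p,H)$-clock and a graph $\mathcal G'$ on $[M-1]$. The items are:

- *markers* $z_1,\dots,z_M$;
- a *token* $a_i$ for each vertex $i$;
- a *token* $b_e$ for each edge $e$.

A token is at *site* $t$ if exactly $t$ markers precede it. Define $D_i$ on $\{0,\dots,M\}$ by
$$D_i(i)=0,\qquad D_i(s)-D_i(s-1)=\Gamma(2i,2s-1).$$
Put $P=2\Delta$ and $R=2^{50}\Delta PH^{28}$. For $e=\{i,j\}$, put
$$V_e(t)=8PH^2M^{-1-p}\,D_i(t)D_j(t).$$
Let $W$ be the skew matrix with
$$\begin{aligned}
W(z_s,z_t)&=R\,\Gamma(2s-1,2t-1),& W(z_s,a_i)&=1+P\,\Gamma(2s-1,2i+1),\\
W(z_s,b_e)&=V_e(s-1)-V_e(s)-1,& W(a_i,b_e)&=1,
\end{aligned}\tag{2}$$
and with zero entries between tokens of the same kind.

The potential $V_e$ draws $b_e$ to an endpoint of $e$. The token $a_i$ prefers site $i+1$. It can move to site $i$ at a cost of one, and it then gains one for each edge token there. The vertices whose tokens move form the intended cover.

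**Proposition 5.8.** (Encoding with small loss) *Suppose that every edge of $\mathcal G'$ has length at least $M/H$ and that $M\ge2^{21}H^{12}$. Then the matrix (2) encodes $\mathcal G'$. Its entries are $O(H^{29}M^p)$ and its rank is $O((\operatorname{rank}\Gamma)^2)$, with absolute implied constants.*

## 6 Conclusion

Under ETH, ranking four or more classes without likelihood ratio monotonicity has a polynomial statistical rate but only a logarithmic polynomial-time rate. This holds in a smooth model with unrestricted marginal, even when all bipartite subproblems have been solved exactly. Some structural assumption, such as that of [CRV13], is thus needed for efficient aggregation to reach polynomial rates.

We have not determined the exact VUS exponent for $d=1$ and $4\le K\le14$, or for fixed $K$ and $d\ge2$. Our lower bounds do not cover three classes, or marginals with densities bounded above and below.

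## Appendix - Technical Proofs

Conditioning on all scores but one shows that $\Phi$ is Lipschitz in each class's score distribution for the total variation distance. For continuous score distributions, it is also Lipschitz for the uniform distance between distribution functions, because the conditional events are intervals.

### Proof of Proposition 4.1

*First algorithm.* Take a nearly optimal rule. After a randomized probability integral transform, the average of its $K$ score distributions is uniform on $[0,1]$. Its class distribution functions $F_{s,k}$ are then $K$-Lipschitz. For an integer $m$, the array $n_{kj}=\lfloor mF_{s,k}(j/m)\rfloor$ is nondecreasing in $j\in[m]$, so there are at most $4^{Km}$ possible arrays.

For each possible array, use linear programming to seek a probability kernel $\kappa$ with
$$n_{kj}\le m\sum_xF_k(x)\sum_{j'\le j}\kappa(x,j')\le n_{kj}+1\qquad\text{for all }k,j.$$
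With probability $\kappa(x,j)$, give $x$ a uniform score in $((j-1)/m,j/m]$. The true array is feasible. Any solution for it has distribution functions within $(K+1)/m$ of the $F_{s,k}$. The best candidate therefore has deficit $O(1/m)$.

*Second algorithm.* Split each point at random into $q$ equally likely copies. Given a rule $s$, draw one score independently for each copy. The expected value of the resulting order differs from $\Phi(s)$ by $O(1/q)$, since two of the $K$ test points fall on the same copy with probability at most $K^2/q$. It is thus enough to optimize over orders of the copies, ignoring such collisions.

For the VUS, start from $(h_0,\dots,h_K)=(1,0,\dots,0)$. When a copy with class masses $(u_k)$ is appended, simultaneously replace each $h_k$, $k\ge1$, by $h_k+h_{k-1}u_k$. The value of the order is the final $h_K$. Rounding down to multiples of $1/(Jq^2)$ at every step changes it by at most $K/q$, because an error in $h_k$ is later multiplied by a probability.

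Dynamic programming enumerates the reachable states. A state consists of the rounded $h$ and the number of copies used from each point, so there are at most $(q+1)^J(Jq^2+1)^K$ states. For $A_c$ the counts alone suffice. Take $q$ of order $1/\varepsilon$. ∎

### Proof of Proposition 4.2

Rules with finitely many values approximate $\Phi^*$ arbitrarily well. We fix a finite set of values and prove a bound independent of its size.

The criterion is a polynomial in the probabilities $p_k(j)=\mathbb P\{s(X_k)=j\}$, affine in each vector $p_k$. Its partial derivatives $\psi_k(j)$ are $O(1)$. The attainable arrays form a convex set, which is compact by weak-* compactness of kernels. Let $s$ be a maximizer, and put
$$f_j(x)=K\sum_k\psi_k(j)\eta_k(x).$$
By first-order optimality, the score $T$ of $X\sim\mu$ almost surely maximizes $j\mapsto f_j(X)$.

Let $\tilde s$ replace its input by a fresh draw from $\mu$ conditioned on the same interval, and then apply $s$. Each $p_k$ changes by $O(1/m)$ in $\ell_1$. Let $(X',T')$ be a copy of $(X,T)$, conditionally independent given the interval. Expanding $\Phi$ and then symmetrizing gives
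$$\begin{aligned}
\Phi(s)-\Phi(\tilde s)&=\mathbb E[f_T(X)-f_T(X')]+O(m^{-2})\\
&=\tfrac12\mathbb E\big[(f_T-f_{T'})(X)-(f_T-f_{T'})(X')\big]+O(m^{-2})\\
&\le\tfrac12\mathbb E\big[|X-X'|\,|Z-Z'|\big]+O(m^{-2}).
\end{aligned}$$
Here $Z=f_T'(X)+C_1X$ and $Z'=f_{T'}'(X')+C_1X'$, where the constant $C_1$ bounds every $|f_j''|$.

Suppose that $j$ is a maximizer at $x$ and $j'$ is a maximizer at $x'>x$. By the mean value theorem, $f'_{j'}\ge f'_j$ at some point between them. Hence
$$f'_{j'}(x')+C_1x'\ge f'_j(x)+C_1x.$$
So $Z$ is bounded and monotone in $X$, and its oscillations over the intervals sum to $O(1)$. The intervals of mass at most $w$ contribute $O(w/m)$ to the last expectation. The others contribute $O(m^{-2})$. ∎

### Proof of the attainable rates in Theorem 3.1

Let $m$ be a power of two, and partition the cube into $m^d$ equal cubes. Resampling within cells, as above, costs $O(1/m)$. The empirical class distributions on the cells have expected $\ell_1$ error $O(\sqrt{m^d/n})$. The first algorithm therefore gives expected deficit
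$$O\big(1/m+\sqrt{m^d/n}\big)$$
in time $2^{O(m)}n^{O(1)}$. Taking $m\asymp n^{1/(d+2)}$ and $m\asymp\log n$ gives the first two rates.

For $d=1$, divide $[0,1]$ into $m^2$ equal small intervals. Form cells by cutting at the multiples of $1/m$ and isolating each small interval that contains an empirical $j/m$-quantile of $X$. There are at most $3m$ cells. Each is either a small interval or has empirical mass at most $1/m$.

The expected $\ell_1$ estimation error on the small intervals is $O(m/\sqrt n)$, and it bounds the error on the cells. Proposition 4.2 and the second algorithm, with $\varepsilon\asymp m^{-2}$, give expected deficit $O(m^{-2}+m/\sqrt n)$ in time $m^{O(m)}n^{O(1)}$. Take $m\asymp\log n/\log\log n$. ∎

### Proof of Lemma 5.1

Let $\bar y,\bar w$ be the means under $\mu_0$. Set
$$\tilde w_x=w_x-\bar w,\qquad\tilde y_x=y_x-\bar y+\omega(\bar w,w_x).$$
These have mean zero, and substituting them in (1) leaves $W$ unchanged.

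The vector $\mathbf 1$ is not in the kernel of $\Omega$. Indeed, if $k$ is the first class that appears in a positive weight, then $\Omega(e_k,\mathbf 1)>0$. Choose $f$ with $\Omega(\mathbf 1,f)=1$. On the $\Omega$-orthogonal complement of $\{\mathbf 1,f\}$, the form has rank at least $2r-2$. So there is a linear map $E$ from $\mathbb R^{2r-2}$ into this complement with $\Omega(Ew,Ew')=\omega(w,w')$. Define
$$G(x)=\mu_0(x)\big(\mathbf 1+\epsilon^2\tilde y_xf+\epsilon E\tilde w_x\big).$$
For small $\epsilon$, each coordinate is a probability distribution and property 1 holds. Moreover, $\Omega(G(x),G(x'))=\epsilon^2W(x,x')$.

The AUC of an order for the classes $k<l$ is
$$\frac12+\frac12\sum_{x\text{ before }x'}\big(G_k(x)G_l(x')-G_l(x)G_k(x')\big).$$
For a randomized rule, take the expectation over $\pi$. Two draws of the same item contribute one half in either case. Thus $A_c(s)=\frac12\sum c_{kl}+\epsilon^2\,\mathbb EQ_W(\pi)$, which gives property 2. ∎

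### Proof of Lemma 5.2

For finite measures $\nu=(\nu_k)$, let $\Psi(s;\nu)$ be the multilinear extension of the VUS. For $\rho\in(0,1]$, put
$$\beta=\sum_k\delta_{o_k}+\rho\mu_0,\qquad\nu_k^0=\delta_{o_k}+\rho\mu_0\,\mathbb I\{k\in\{2,3\}\}.$$
Let $\bar s$ arrange the groups in the order $o_1,o_2,I,o_3,\dots,o_K$ and follow $s$ within each group.

*Step 1: sorting the groups does not hurt.* Choose $\zeta>0$ with $((1+\zeta)^K-1)(K+1)^{K+2}\le1$. We claim that
$$|\nu_k-\nu_k^0|\le\zeta\beta\ \text{ for all }k\quad\Longrightarrow\quad\Psi(\bar s;\nu)\ge\Psi(s;\nu).\tag{3}$$

For two distinct groups, consider the expected $\beta\otimes\beta$-mass of the pairs, one point from each, that $s$ orders differently from $\bar s$. Let $\iota$ be the largest of these masses.

Expand $\Psi(\cdot;\nu^0)$ according to the locations of classes 2 and 3. The cases $(o_2,o_3)$, $(o_2,I)$ and $(I,o_3)$ have weights $1,\rho,\rho$, and $\bar s$ always orders them correctly. Every pair of anchors occurs in the first case. Every pair consisting of $I$ and an anchor occurs in one of the other two. In the remaining case $(I,I)$, symmetry bounds the success probability by $1/2$, and $\bar s$ attains this. Hence
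$$\Psi(\bar s;\nu^0)-\Psi(s;\nu^0)\ge\iota.$$

The rules $s$ and $\bar s$ order a $K$-tuple differently on a set of expected $\beta^{\otimes K}$-mass at most $(K+1)^{K+2}\iota$. Also,
$$\Big|\bigotimes_k\nu_k-\bigotimes_k\nu_k^0\Big|\le\big((1+\zeta)^K-1\big)\beta^{\otimes K}.$$
Replacing $\nu^0$ by $\nu$ thus changes the gain by at most $\iota$. This proves (3).

In a tuple that $\bar s$ orders correctly, the classes located in $I$ are consecutive. Terms with at most one such class do not depend on $s$.

*Step 2: case (a).* Take $\nu_k=\delta_{o_k}+\rho\theta_kG_k$, with $\theta=(\zeta/2,1,1,\zeta/2,0,\dots,0)$. Then (3) applies, and
$$\Psi(\bar s;\nu)=\text{const}+\rho^2A_c(s)+\mathrm{rem}(s),\qquad0\le\mathrm{rem}(s)\le5\rho^3.$$
The nonzero weights are $c_{12}=c_{34}=\zeta/2$ and $c_{23}=1$, so $c$ has rank 4. The remainder collects the terms with at least three classes in $I$.

*Step 3: case (b).* Take $\rho=1$ and use the pairs of classes $(3i-1,3i)$, for $i\in[r]$. Set $\theta_2=\theta_3=1$. Set $\theta_k=\zeta/2$ on the other pairs, and $\theta_k=0$ on all remaining classes. Put
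$$\nu_k=\delta_{o_k}+\zeta\,\mathbb I\{k\ge3\}\,\delta_{o_2}+\theta_kG_k.$$
Again (3) applies. No three consecutive classes have mass on $I$, so
$$\Psi(\bar s;\nu)=\text{const}+A_c(s)$$
exactly, with weights supported on the chosen pairs. We have $c_{23}=1$. For a later pair $(k,k+1)$, classes $2,\dots,k-1$ must all be at $o_2$, and the other classes outside the pair must be at their own anchors. This gives
$$c_{k,k+1}=(\zeta/2)^2\,\zeta^{k-3}/(k-2)!>0.$$
The pairs are disjoint, so $c$ has rank $2r$.

In both cases, normalize $\nu_k$ by its total mass $|\nu_k|\in[1,3]$. Compare $s$ with the rule that sorts the groups and orders $I$ optimally for $A_c$. The stated inequalities follow, with $\alpha_k=\theta_k/|\nu_k|$. ∎

### Proof of Lemma 5.4

Use tokens $a_i$ for the vertices $i\in[N]$ and $b_e$ for the edges. For $i=1,\dots,N$ in turn, create a block of consecutive sites:

- a site owned by $a_i$, with cost $1$;
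- for each edge $e$ at $i$, a site owned by $b_e$, with cost $i-1$;
- a second site owned by $a_i$, with cost $0$.

Number the sites from $0$, and write $\gamma_t$ for the cost of site $t$. The marker $z_s$ separates sites $s-1$ and $s$.

Assign distinct numbers $\xi_\ell$ to the tokens, near $0$ for vertices and near $1$ for edges, with inverse-polynomial spacing. Choose them so close to $0$ and $1$ that rounding them changes $\frac12\sum_{\ell\text{ before }\ell'}(\xi_{\ell'}-\xi_\ell)$ by at most $1/4$ in any order.

Let $u_t$ be the number assigned to the owner of site $t$. In $\mathbb R^2$, put
$$q_t=(2\Lambda u_t,\ \Lambda u_t^2+\gamma_t),\qquad v_{z_s}=q_s-q_{s-1},\qquad v_\ell=(1,\xi_\ell).$$
Let $W_1(x,x')=\omega(v_x,v_{x'})$, with $R_1(t-s)$ added to the entry $(z_s,z_t)$. When the markers are in order, the interaction of a token $\ell$ at site $t$ with the markers is, up to a constant,
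$$\omega(q_t,v_\ell)=\Lambda\xi_\ell^2-\Lambda(\xi_\ell-u_t)^2-\gamma_t.$$

Choose $\Lambda=N^{O(1)}$ so large that, with the markers in order, moving a token from a site it does not own to one it owns increases $Q_{W_1}$. Then choose $R_1=N^{O(1)}$ larger than $\sum_{x,x'}|\omega(v_x,v_{x'})|$, so that sorting the markers increases $Q_{W_1}$. Every order can thus be improved to one with sorted markers and with all tokens at their own sites.

In such an order, let $A$ be the set of vertices whose tokens occupy their first site. An edge token in block $i$ follows $i-1+\mathbb I\{i\in A\}$ vertex tokens. Therefore, to within $1/4$,
$$Q_{W_1}=\text{const}-|A|-\#\{e:\ b_e\text{ lies in the block of a vertex outside }A\}.$$
Adding to $A$ one endpoint of each counted edge gives a cover. A minimum cover is realized with no counted edge.

To obtain the form (1), give mass $1$ to markers and mass $\kappa$ to tokens. Set $(y,w)=(R_1s,v_{z_s})$ for $z_s$ and $(y,w)=(0,v_\ell/\kappa)$ for $\ell$. Formula (1) then gives $W_1$, except for errors of size $\kappa R_1s$ in the entries between markers and tokens. For a suitable $\kappa=N^{-O(1)}$, these change $Q$ by at most $1/4$, so the matrix encodes $\mathcal G$. Finally, normalize the masses and replace $(y,w)$ by $(y/T^2,w/T)$ with $T=N^{O(1)}$ large enough. This multiplies the matrix by some $\sigma\ge N^{-O(1)}$. ∎

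### Proof of Lemma 5.5

Let $n'=2^k$ be the least power of two with $n'\ge\Delta N$. The Beneš network has $2k$ layers, each a copy of $\{0,\dots,n'-1\}$. A vertex $x$ is joined in the next layer to $x$ and to $x$ with one specified bit flipped. The successive bits are $k-1,\dots,1,0,1,\dots,k-1$. Every permutation can be routed from the first layer to the last along vertex-disjoint paths [Ben65].

Number the vertices of $\mathcal G$ from $0$. Give the edges at $u$ distinct ports among $\Delta u,\dots,\Delta u+\Delta-1$. For each edge $\{u,v\}$ with $u<v$, route its port at $u$ to its port at $v$, and join the ends of this path to $u$ and $v$. This subdivides every edge by $2k$ vertices.

Place $u$ at position $1+\Delta u$, and vertex $x$ of layer $l\in[2k]$ at position $1+2n'l+x$. Take $M=2n'(2k+1)$, and treat unused positions as isolated vertices. Every edge length has one of the forms
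$$2n'+\alpha,\qquad2n'\pm2^j,\qquad4kn'+\alpha,\qquad\text{with }0\le\alpha<\Delta,\ 0\le j<k.$$
There are $O(\log N)$ such lengths, and all are at least $n'$.

Covering a subdivided edge takes exactly $k$ internal vertices at best if one of its original endpoints is chosen, and $k+1$ otherwise. So, given $C'$, keep its original vertices and add an endpoint of each edge of $\mathcal G$ left uncovered. The resulting cover has size at most $|C'|-k|E(\mathcal G)|$. Since $\mathrm{vc}(\mathcal G')\le\mathrm{vc}(\mathcal G)+k|E(\mathcal G)|$, the claim follows. ∎

### Proof of Lemma 5.7

We start from a known low-rank approximation of the comparison matrix; see [ALSV13]. For an $h$-bit integer $a$, let $\alpha_a$ be the indicator vector of its prefixes that are followed by $0$. Let $\beta_a$ be the indicator vector of those followed by $1$. Then $\langle\alpha_a,\beta_b\rangle=\mathbb I\{a<b\}$, and all squared norms are at most $h$.

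The Johnson–Lindenstrauss lemma [JL84], with distortion of order $1/h$, preserves these inner products to within $1/5$ in dimension $O(h^3)$. Rational approximation and antisymmetrization give a skew matrix $S$ of rank $O(h^3)$ with $S(a,b)\in[1/2,3/2]$ for $a<b$. This matrix does not depend on $M$.

We now reuse $S$ at every scale. The formula below comes from the multiplication law of the Heisenberg group, where related self-similar curves are studied in [AY24]. Write $u\in\{0,\dots,2M\}$ in base $2^h$ as $u_0\cdots u_{l-1}$, most significant digit first, with $l$ minimal. For $q=1/32$, put
$$\Gamma_0(u,v)=\sum_{i,j}q^{i+j}S(u_i,v_j)+\sum_{i<j}q^{i+j}\big(S(u_i,u_j)-S(v_i,v_j)\big).$$
This matrix is skew and has rank at most $\operatorname{rank}S+2$.

Suppose that $u<v$ first differ in digit $k$. For $i<k$ and $j>i$, the four terms involving the indices $\{i,j\}$ cancel, since $u_i=v_i$. The diagonal terms with $i<k$ vanish. Hence
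$$\big|q^{-2k}\Gamma_0(u,v)-S(u_k,v_k)\big|\le3\big((1-q)^{-2}-1\big)<1/4.$$
Above the diagonal, the entries of $\Gamma=4q^{-2(l-1)}\Gamma_0$ therefore lie between $1$ and $8\cdot2^{10(l-1)}\le8(2M+1)^{10/h}$. ∎

### Proof of Proposition 5.8

*Step 1: the potentials.* Summing the clock inequalities gives
$$|t-i|^{1+p}\le D_i(t)\le H|t-i|^{1+p}.$$
Fix $e=\{i,j\}$ and write $\delta_e(s)=V_e(s)-V_e(s-1)$. Then
$$\delta_e(s)=8PH^2M^{-1-p}\big(\Gamma(2i,2s-1)D_j(s)+D_i(s-1)\Gamma(2j,2s-1)\big).\tag{4}$$
Every site is at distance at least $M/(2H)$ from one of the two endpoints. With $U=32PH^4M^p$, we obtain
$$V_e(t)\ge2P\operatorname{dist}(t,e)^{1+p},\qquad|\delta_e(s)|\le U.\tag{5}$$

Now suppose that $k=|2s-1-2i|\le M/(16H^4)$. The first term in the parentheses of (4) has absolute value at least $k^pM^{1+p}/(4H^2)$. The second has absolute value at most $2H^2k^{1+p}M^p$, which is at most half that bound. The same argument applies at $j$. So for either endpoint $w$,
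$$|2s-1-2w|\le\frac{M}{16H^4}\quad\Longrightarrow\quad\begin{cases}\delta_e(s)\ge P&\text{if }s>w,\\ \delta_e(s)\le-P&\text{if }s\le w.\end{cases}\tag{6}$$

*Step 2: disorder among the markers.* Fix an arbitrary order $\pi$, and let $\tau=M/(2^{21}H^{12})\ge1$. Call $z_s$ *stray* if its position among the markers differs from $s$ by more than $\tau$. Let $f$ be the number of stray markers. Let $Z$ be the sum of $W(z_s,z_t)$ over the inverted pairs $s<t$.

A stray marker is inverted with more than $\tau$ markers whose indices all lie on the same side of its own. These inversions have total weight at least $R\tau^{1+p}/2$. Each pair is counted at most twice, so the choice of $R$ gives
$$Z\ge R\tau^{1+p}f/4\ge\Delta M(U+P)f.\tag{7}$$

*Step 3: assigning an endpoint to each edge token.* Let $S_e$ be the set of indices of the markers before $b_e$, and let $t=|S_e|$. Let $w_e$ be an endpoint of $e$ nearest to $t$. Put
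$$d_e=|S_e\triangle[w_e]|,\qquad \mathcal V_e=V_e(0)+\sum_{s\in S_e}\delta_e(s).$$
We claim that
$$\mathcal V_e\ge Pd_e-(U+P)f.\tag{8}$$
Every non-stray index in $S_e\triangle[t]$ is within $\tau$ of $t$, and $|S_e\triangle[t]|\le2\tau+f$.

Suppose first that $|t-w_e|\le M/(128H^4)$. Then (6) applies to every non-stray index in $S_e\triangle[w_e]$. Since $V_e(w_e)=0$, we have
$$\mathcal V_e=\sum_{s\in S_e\setminus[w_e]}\delta_e(s)-\sum_{s\in[w_e]\setminus S_e}\delta_e(s).$$
Each non-stray index contributes at least $P$, and each stray index at least $-U$. This gives (8).

Otherwise, (5) and the triangle inequality give
$$\mathcal V_e-Pd_e\ge V_e(t)-P|t-w_e|-(U+P)(2\tau+f)\ge\frac{PM^{1+p}}{2^{14}H^8}-(U+P)(2\tau+f).$$
The first term on the right is at least $2\tau(U+P)$, so (8) holds again.

There are at most $\Delta M$ edges. Thus (7) and (8) imply
$$Z+\sum_e\mathcal V_e\ge P\sum_ed_e.\tag{9}$$

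*Step 4: interactions between tokens.* Let $d_i$ be the number of markers $z_s$ with $s\le i$ that come after $a_i$. Let $A$ be the set of vertices $i$ such that $a_i$ precedes $z_{i+1}$. Let $T$ count the pairs $(i,e)$ with $a_i$ before $b_e$.

The entry $W(z_s,a_i)$ is at least $P$ for $s\le i$, equals $1$ for $s=i+1$, and is negative for $s>i+1$. So there is a constant $Q_0$, independent of $\pi$, such that
$$Q_W(\pi)\le Q_0-Z-|A|-P\sum_id_i-\sum_e\big(\mathcal V_e+|S_e|\big)+T.\tag{10}$$
Equality holds when the markers are sorted and each $a_i$ is at site $i$ or $i+1$.

We split the pairs counted by $T$ into three kinds.

- Pairs with $i<w_e$ number at most $w_e-1$ for each $e$.
- If $i=w_e\notin A$, then $z_{i+1}$ precedes $b_e$, so $d_e\ge1$. Pairs with $i=w_e$ thus number at most $\mathbb I\{w_e\in A\}+d_e$ for each $e$.
- If $i>w_e$, each marker with index in $(w_e,i]$ either precedes $b_e$ or follows $a_i$. Hence $i-w_e\le d_e+d_i$. Charge the pair to the token with the larger of these two numbers. There are at most $2\sum_ed_e+2\Delta\sum_id_i$ such pairs.

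Insert these bounds and $|S_e|\ge w_e-d_e$ into (10). Using (9) and $P=2\Delta\ge4$, we obtain
$$Q_W(\pi)\le Q_0-|A|-\#\{e:w_e\notin A\}\le Q_0-|C_\pi|,$$
where $C_\pi=A\cup\{w_e:e\text{ an edge}\}$ is a vertex cover.

Conversely, take a minimum cover $A$ and sort the markers. Put $a_i$ at site $i$ if $i\in A$, and at site $i+1$ otherwise. Put $b_e$ at an endpoint of $e$ in $A$, after the vertex tokens at that site. Then $Z$ and all $d_i$ and $\mathcal V_e$ vanish, and $T=\sum_e|S_e|$. Equality in (10) gives $Q_W^*\ge Q_0-\mathrm{vc}(\mathcal G')$. So $W$ encodes $\mathcal G'$.

*Step 5: size and rank.* The bound on the entries follows from (2) and (5). The matrix $(D_i(t))$ has rank at most $\operatorname{rank}\Gamma+1$. Hence $(V_e(t))$ has rank at most $(\operatorname{rank}\Gamma+1)^2$. Adding the ranks of the blocks in (2) completes the proof. ∎

### Proof of (i)–(iii) in Theorem 3.1

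The lower bounds on $a^*$ follow from the attainable rates. For the upper bounds, let $\mathcal G$ have $N$ vertices, with $N$ large. We construct a finitely supported rational distribution in $\mathcal P_d$. Evaluating any rule $s$ once on each item will yield a cover $C$ of $\mathcal G$ with
$$\mathbb E|C|-\mathrm{vc}(\mathcal G)\le\frac{\Phi^*-\Phi(s)}{\sigma}+2.\tag{11}$$
Put $r=\lfloor K/3\rfloor$ for the VUS and $r=\frac12\operatorname{rank}c$ for $A_c$. In the three cases we obtain, respectively,
$$\sigma\ge N^{-O(1)},\qquad\sigma\ge N^{-3}(\log N)^{-O(1)},\qquad\sigma\ge N^{-2-O(r^{-1/6})}.\tag{12}$$
The constants in these exponents are absolute.

*Placing items on a smooth curve.* Suppose that the items in (1) fall into $J$ families. In each family, suppose that $(y_x,w_x)$ is a polynomial function, of bounded degree and with bounded coefficients, of a parameter in $[0,1]$ that identifies the item.

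Map the parameter ranges to intervals in $[3/4,1]$ whose lengths and gaps are of order $1/J$. By Lemma 5.1, smooth cutoffs extend the vectors $(G_k(x)/\mu_0(x))_k$ to a function $g$ on $[1/2,1]$. This function equals $\mathbf 1$ near $1/2$ and satisfies $\|g-\mathbf 1\|_{C^2}=O(\epsilon J^2)$.

Take $\epsilon$ to be a small constant times $J^{-2}$. The posterior $\alpha_kg_k/\sum_l\alpha_lg_l$ then has first and second derivatives bounded in terms of $K$. Here $\alpha_k=1$ for $A_c$, and $\alpha_k$ comes from Lemma 5.2 for the VUS. For the VUS, also place the $K$ anchors in $[0,1/2)$ and join their posteriors by smooth convex interpolation. With $L_0(K)$ large enough, the distribution belongs to $\mathcal P_1$. Adding unused coordinates places it in every $\mathcal P_d$.

*Case (i).* Use Lemma 5.4, treat each item as its own family, and apply Lemma 5.1. For $A_c$, this gives (11) with $1$ in place of $2$ and with some $\sigma_0\ge N^{-O(1)}$, which we may take to be at most $1$. For the VUS, apply Lemma 5.2(a) with $\rho=\sigma_0/5$. This gives (11) with $\sigma=3^{-K}\rho^2\sigma_0$.

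*Case (ii).* Use Lemma 5.5 and Proposition 5.8, with $\Gamma(u,v)=v-u$ and $H\asymp\log N$. Here $D_i(t)=(t-i)^2$.

Form one family from the markers, one from the vertex tokens, and one from the edge tokens of each length. Their parameters are $s/M$, $i/M$ and $(\min e)/M$. There are $O(\log N)$ families. For a token $\ell$, expanding (2) gives
$$W(z_s,\ell)=M\sum_{j=0}^3\phi_j(\ell)\,(s/M)^j.$$
On each family, $\phi_j$ is a polynomial of degree at most 3 in the parameter, with coefficients $O(H^2)$. Moreover, $\phi_3$ equals $0$ on vertex tokens and $-32PH^2$ on all edge tokens.

Extend $\phi_j$ by zero to the markers. Let $f_j$ equal $(s/M)^j$ at $z_s$ and zero on tokens. Write $\mathbf 1_a,\mathbf 1_b$ for the indicators of the two kinds of token, and set $(f\wedge g)(x,x')=f(x)g(x')-g(x)f(x')$. Then
$$W/M=f_0\wedge(\phi_0+2Rf_1)+f_1\wedge\phi_1+f_2\wedge\phi_2+\big(\mathbf 1_a/M-32PH^2f_3\big)\wedge\mathbf 1_b.$$
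Thus $W(x,x')=MH^{O(1)}\omega(w_x,w_{x'})$, where the points $w_x\in[-1,1]^8$ lie on polynomial curves with bounded coefficients, one curve for each family.

Take $y_x=0$ and let $\mu_0$ be uniform on the $O(M)$ items. The matrix (1) is then $W$ multiplied by a factor of at least $M^{-3}H^{-O(1)}$. Lemma 5.1 applies when $\operatorname{rank}c\ge10$, with $\epsilon\asymp(\log N)^{-2}$. Lemma 5.2(b) supplies such weights when $K\ge15$. This proves (11) with the second bound in (12).

*Case (iii).* If $r$ is below a large absolute constant, case (i) suffices. Otherwise, choose an integer $h\asymp r^{1/6}$, with $h>120$, for which the matrix below has rank at most $2r-2$. Apply Lemmas 5.5 and 5.7 and Proposition 5.8, with $p=0$ and $H\asymp M^{10/h}$. The hypotheses of the proposition hold for large $N$. The entries of $W$ are $O(M^{290/h})$.

To factor $W$, choose an entry $W(x,x')$ of largest absolute value and subtract
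$$\frac{W(\cdot,x')}{W(x,x')}\wedge W(x,\cdot).$$
This lowers the rank by two and at most triples the largest entry. Iterating gives $W(x,x')=\Lambda\,\omega(w_x,w_{x'})$, with $w_x\in[-1,1]^{2r-2}$ and $\Lambda=O(M^{290/h})$. Apply Lemma 5.1 with $y_x=0$, uniform $\mu_0$ and constant $\epsilon$. For the VUS, then apply Lemma 5.2(b). This gives (11) with the third bound in (12).

To place the distribution in $\mathcal P_d$, use the fixed posterior
$$\eta_k(x)=x_k\prod_{l<k}(1-x_l)\quad(k<K),\qquad\eta_K(x)=\prod_{l<K}(1-x_l).$$
It takes every rational value in the simplex at a rational point, and its derivatives are bounded by 1. Put each item and anchor at a point with the required posterior. The spare coordinate $x_K$ keeps these points distinct.

*From a learner to a vertex cover.* By (12), we have $\sigma N\ge N^{-a_0-o(1)}$. In the three cases, $a_0$ is an absolute constant, $2$, and $1+O(r^{-1/6})$, respectively.

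Suppose that an efficient learner attains $O((\log n)^{-a})$ with $a>a_0$. Choose $b\in(a_0/a,1)$, and run the learner on $n=2^{\lceil N^b\rceil}$ observations from the constructed distribution. Its expected deficit is $O(N^{-ab})=o(\sigma N)$.

By (11) and Markov's inequality, the decoded cover has size at most $\mathrm{vc}(\mathcal G)+c_0N$ with probability tending to one. Exact observations can be generated by rejection sampling, which we truncate with vanishing failure probability. The total running time is $2^{O(N^b)}$, contradicting Fact 2.2. Hence $a^*\le a_0$. ∎
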